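# On the Pilot Sample Size Needed by Sample Average Approximation for Optimal Importance Sampling on Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Esscher parameter is fitted on a compact set by sample average approximation (SAA) from $n$ pilot paths of a Lévy process, and a derivative is then priced by importance sampling from $N$ fresh paths. For every payoff with a finite moment of order $q\in[2,\infty)$, we show that $n$ of order $N^{q/(2q-2)}$ makes the price asymptotically normal with the optimal variance, although the variance at the fitted parameter may be infinite. If $q=2$, or if the tails of the process are heavy enough relative to the parameter set, no rule that selects the parameter from $o(N^{q/(2q-2)})$ paths of the original process has this property. In the same cases we determine the best exponent over all adaptive pilot designs. We also find the critical exponent for a bond plus a digital option in a CGMY model.

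*Keywords:* importance sampling; sample average approximation; pilot run; lower bounds; Lévy processes

## 1. Introduction

The Esscher transform is a standard change of measure for Monte Carlo pricing in Lévy models. Its parameter can be tuned by stochastic approximation (Kawai [1], Lemaire and Pagès [2]) or by sample average approximation (SAA). Jiang et al. [3] proposed the second approach for general Lévy processes. They minimize the empirical second moment over $n$ paths drawn under the original measure, and then price with $N$ paths drawn under the fitted measure. They showed that the fitted parameter converges at rate $n^{-1/2}$, assuming among other things more than four moments of the payoff and more than two moments of the importance weight. Since these conditions are hard to verify, they restricted the search to a region where they hold, which may exclude the optimum.

Central limit theorems for prices computed with a fitted measure were given by Jourdain and Lelong [4] for Gaussian vectors, by Badouraly Kassim et al. [5] for jump diffusions, and by Lapeyre and Lelong [6] and Delyon and Portier [7] for general adaptive schemes. Their assumptions make the variance at the fitted parameter converge to a finite limit. For Lévy processes with exponential tails this can fail even when the payoff is bounded. Chatterjee and Diaconis [8] used truncation to bound the error of a fixed proposal without a variance. Aeckerle-Willems et al. [9] carried this over to estimated proposals, with a remainder governed by the $L^1$ error of the proposal. These bounds do not identify the limiting distribution.

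In this paper, we ask how large the pilot must be if all joint integrability conditions are dropped and the payoff is only known to lie in $L^q$. Call the procedure *efficient* if the price obeys the same central limit theorem as it would with the optimal parameter. Let $C$ be the parameter set, a compact convex neighborhood of the origin in the interior of the domain $D$ of the cumulant generating function. Define

$$
\gamma=\sup\{a\ge0:\ -aC\subseteq D\},\qquad \beta(a)=\frac{q-a(q-2)}{2(q-1)}. \tag{1}
$$

If $\beta(\gamma)<0$, Hölder's inequality bounds the variance on all of $C$, and any $n\to\infty$ is enough. Our main results concern the case $\beta(\gamma)>0$. This case always holds when $q=2$. For every finite $q$, it holds for the variance gamma (VG) and normal inverse Gaussian (NIG) processes once $C$ is large enough. For $2\le q<\infty$ and $\beta(\gamma)>0$ we prove the following, where $c,\epsilon>0$ are arbitrary.

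| Pilot paths | SAA is efficient for all payoffs in $L^q$ if | No rule is efficient for all payoffs in $L^q$ if |
|---|---|---|
| drawn under the original measure | $n\ge cN^{\beta(0)}$ | $n=o(N^{\beta(0)})$ |
| chosen freely | $n\ge N^{\beta(\gamma)+\epsilon}$, with a suitable pilot measure | $n\le N^{\beta(\gamma)-\epsilon}$ |

Thus no other way of choosing the parameter from the pilot of [3] improves the order of $n$. For $q>2$, a different pilot measure does improve it, by the amount shown. We also give a finite-sample error bound whose constants do not depend on the process, and an explicit example in which the variance at the fitted parameter is almost surely infinite for all large $n$.

The upper bounds combine truncation, as in [8], with a one-sided Vapnik–Chervonenkis (VC) inequality. The symmetrization behind that inequality is standard; see Devroye et al. [10] and, for the offset form used here, Liang et al. [11]. The lower bounds use Bakhvalov's device of perturbing the integrand where the algorithm is unlikely to look (see Novak [12]). Here the perturbation must escape both runs, shift the price by many standard errors, and leave the optimal variance almost unchanged.

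Section 2 describes the model and the two-stage procedure. Section 3 proves the upper bounds and the lower bounds, and then treats the example. Section 4 concludes.

## 2. Preliminaries

### 2.1. Lévy processes and the Esscher transform

Let $\mathbb P$ be the law on path space of a $d$-dimensional Lévy process $X=\{X_t,0\le t\le T\}$. We write $\mathbb E$ for its expectation, $\|\cdot\|_q$ for the norm of $L^q=L^q(\mathbb P)$, and $\mathbb E[h;B]=\mathbb E[h\mathbf 1_B]$. Put $\varphi(\lambda)=\log\mathbb E e^{\langle\lambda,X_T\rangle}$ and $D=\{\varphi<\infty\}$. The following is assumed throughout.

**Assumption.** $X_T$ is not concentrated on a hyperplane. The set $C$ is compact and convex, $0\in\operatorname{int}C$, and $C\subset\operatorname{int}D$.

The Esscher measure $\mathbb P_\lambda$, with expectation $\mathbb E_\lambda$, has density $L_\lambda=e^{\langle\lambda,X_T\rangle-\varphi(\lambda)}$. A *payoff* is a Borel function $F$ of the path with $0<\mathbb EF^2<\infty$. Let

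$$
V=\mathbb EF,\qquad W_\lambda=F/L_\lambda,\qquad f(\lambda)=\mathbb E_\lambda W_\lambda^2=\mathbb E[F^2/L_\lambda].
$$

The function $f$ is finite at $0$, lower semicontinuous by Fatou's lemma, and strictly convex where it is finite. It therefore has a unique minimizer $\lambda^*$ on $C$. Put $v^*=f(\lambda^*)$ and $\sigma_*^2=v^*-V^2$.

We will use two facts about $X$. First, the support of $X_T$ is unbounded (Sato [13], Theorem 24.3). Second, at most one path has positive probability. Indeed, $X_T$ has no atoms unless $X$ is compound Poisson with drift ([13], Theorem 27.4), and in that case the first jump time has no atoms.

It is convenient to write (1) as

$$
\beta(a)=1-\alpha(1+a),\qquad \alpha=\frac{q-2}{2(q-1)} .
$$

For $q=\infty$ we set $\alpha=1/2$. For $q=2$ we set $\beta(\infty)=1$.

### 2.2. The two-stage procedure

Let $U=\max_{\lambda\in C}1/L_\lambda$. A *pilot measure of order* $a\ge0$ is a probability measure $\mathbb Q$ with a density $w=d\mathbb Q/d\mathbb P$ satisfying $w\ge c_wU^a$ for some constant $c_w>0$. The original measure has order $0$.

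Every order $a<\gamma$ is attained by a finite mixture of Esscher measures. The compact set $-aC$ lies in $\operatorname{int}D$, and hence in the convex hull of finitely many points $\theta_j\in D$. Then $U^a$ is at most a constant times $\max_jL_{\theta_j}$, so the uniform mixture of the $\mathbb P_{\theta_j}$ has order $a$. In particular,

$$
\mathbb EU^a<\infty\qquad\text{for }a<\gamma. \tag{2}
$$

**Algorithm 1** (SAA followed by importance sampling)

1. Draw $n$ independent paths $X^i$ from $\mathbb Q$, and write $\mathbb E_n[h]=n^{-1}\sum_i h(X^i)/w(X^i)$.
2. Let $\lambda_n^*$ minimize $f_n(\lambda)=\mathbb E_n[F^2/L_\lambda]$ over $C$. Take $\lambda_n^*=0$ if $f_n\equiv0$.
3. Draw $N$ fresh independent paths from $\mathbb P_{\lambda_n^*}$. Return the sample mean $\hat V_N$ and the sample variance $S_N^2$ of $W_{\lambda_n^*}$.

With $\mathbb Q=\mathbb P$, this is the method of [3] with the SAA problem solved exactly. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the simulation. The pilot size is a function $n=n(N)$, and $N\to\infty$ through the integers. The procedure is *efficient for $F$* if

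$$
\sqrt N(\hat V_N-V)\Rightarrow\mathcal N(0,\sigma_*^2).
$$

We use the same term when step 3 is run with any other random parameter $\hat\lambda_N\in C$.

## 3. Main Results

### 3.1. Sufficient pilot sizes

For $K\ge0$ and $\tau>0$, define

$$
\Psi(\lambda;K,\tau)=\mathbb E\big[|F|\min(|W_\lambda|,\tau);\,|W_\lambda|>K\big]
=\mathbb E_\lambda\big[\min(W_\lambda^2,\tau|W_\lambda|);\,|W_\lambda|>K\big].
$$

Suppose that $|Z|\le|W_\lambda|\mathbf 1\{|W_\lambda|>K\}$, and let $\bar Z$ be the average of $N$ independent copies of $Z$ under $\mathbb P_\lambda$. Bounding the part of $Z$ on $\{|W_\lambda|\le\tau\}$ in $L^2$ and the rest in $L^1$ gives

$$
\mathbf E|\bar Z-\mathbb E_\lambda Z|\le\sqrt{\Psi(\lambda;K,\tau)/N}+2\Psi(\lambda;K,\tau)/\tau. \tag{3}
$$

The first lemma reduces efficiency to a bound on $\Psi$.

**Lemma 1.** *Suppose that $\hat\lambda_N\to\lambda^*$ in probability and that, for every $\epsilon>0$,*

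$$
\lim_{K\to\infty}\limsup_{N\to\infty}\mathbf P\big(\Psi(\hat\lambda_N;K,\sqrt N)>\epsilon\big)=0. \tag{4}
$$

*Then the procedure is efficient for $F$, and $S_N^2\to\sigma_*^2$ in probability.*

*Proof.* Let $W_\lambda^K$ be $W_\lambda$ clipped to $[-K,K]$. For $j=1,2$, the variable $L_\lambda(W_\lambda^K)^j$ is continuous in $\lambda$ and bounded in absolute value by $K^{j-1}|F|$. So the first two moments of $W_\lambda^K$ under $\mathbb P_\lambda$, and its variance $\sigma_K^2(\lambda)$, are continuous in $\lambda$.

Condition on $\hat\lambda_N$. By Lindeberg's theorem, $\sqrt N$ times the centered average of the clipped variables converges in law to $\mathcal N(0,\sigma_K^2(\lambda^*))$. Moreover, $\sigma_K^2(\lambda^*)\to\sigma_*^2$ as $K\to\infty$. Apply (3) with $Z=W_\lambda-W_\lambda^K$ and $\tau=\sqrt N$. The remaining part of $\sqrt N(\hat V_N-V)$ then has conditional mean absolute value at most $\sqrt\Psi+2\Psi$, where $\Psi=\Psi(\hat\lambda_N;K,\sqrt N)$. Letting $N\to\infty$ and then $K\to\infty$ proves efficiency.

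For $\sqrt N\ge K$, the conditional probability that some pricing sample exceeds $\sqrt N$ in absolute value is at most $\Psi$. Otherwise, clipping changes the sample second moment by at most the average of $W_\lambda^2\mathbf 1\{K<|W_\lambda|\le\sqrt N\}$, whose conditional mean is at most $\Psi$. The law of large numbers for the clipped variables now shows that the sample second moment tends to $v^*$. Hence $S_N^2\to\sigma_*^2$. $\square$

The next lemma controls the *empirical* tail at the fitted parameter. Its first assertion is a standard consequence of epi-convergence (King and Wets [14]).

**Lemma 2.** *For any pilot measure, almost surely $\lambda_n^*\to\lambda^*$ and*

$$
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E_n\big[F^2/L_{\lambda_n^*};\,|W_{\lambda_n^*}|>K\big]=0 .
$$

*Proof.* Let $f^K(\lambda)=\mathbb E[|F|\min(|W_\lambda|,K)]$, and let $f_n^K$ be the same expression with $\mathbb E_n$. The integrand is continuous in $\lambda$ and bounded by $K|F|$. By the uniform law of large numbers, almost surely $f_n^K\to f^K$ uniformly on $C$ for every integer $K$, and each $f^K$ is continuous. Also, almost surely,

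$$
\limsup_n f_n(\lambda_n^*)\le\lim_n f_n(\lambda^*)=v^*.
$$

Any limit point $\bar\lambda$ of $\lambda_n^*$ therefore has $f^K(\bar\lambda)\le v^*$ for all $K$. Since $f^K\uparrow f$, we get $\bar\lambda=\lambda^*$.

Finally, $x\mathbf 1\{x>2K\}\le2(x-\min(x,K))$ for $x\ge0$. So the upper limit in the lemma, taken at level $2K$, is at most $2(v^*-f^K(\lambda^*))$, which tends to zero. $\square$

To pass from the empirical tail to the true tail, let $\mathcal S$ be the class of sets $\{F\ne0,\ g>0\}$, where $g$ ranges over the linear span of $1$, $\log|F|$ and the coordinates of $X_T$. This class contains the empty set and every set $\{|W_\lambda|>s\}$ with $s>0$. Its VC dimension is at most $m=d+2$, so it cuts at most $\sum_{i\le m}\binom Ji$ subsets out of any $J$ points ([10], Chapter 13). It has a Borel parametrization, so the suprema below are universally measurable. Let $\mathbb Q_n$ be the unweighted empirical measure of the pilot.

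**Lemma 3.** *For $1<p<\infty$ there is a constant $c_p$, depending only on $p$, such that every nonnegative $H\in L^p(\mathbb Q)$ satisfies*

$$
\mathbf E\sup_{S\in\mathcal S}\Big(\int_SH\,d\mathbb Q-2\int_SH\,d\mathbb Q_n\Big)\le c_p\|H\|_{L^p(\mathbb Q)}\,(m/n)^{1-1/p}.
$$

*Proof.* Fix an event $B$. Let $y_i=\mathbf 1\{X^i\in S\cap B\}$, and define $y_i'$ in the same way from an independent copy of the pilot. Let $\varepsilon_i$ be independent random signs. By Jensen's inequality and symmetry,

$$
n\,\mathbf E\sup_S(\mathbb Q-2\mathbb Q_n)(S\cap B)\le\mathbf E\sup_S\sum_{i=1}^n\Big(\tfrac32\varepsilon_i(y_i'-y_i)-\tfrac12(y_i'+y_i)\Big).
$$

Call the sum $\Sigma_S$, and condition on both samples. The mean of $\exp(\frac49\Sigma_S)$ is at most

$$
\exp\Big(\tfrac29\sum_i\big((y_i'-y_i)^2-y_i'-y_i\big)\Big)\le1.
$$

So the conditional mean of $\sup_S\Sigma_S$ is at most $9/4$ times the logarithm of the number of distinct vectors $(y,y')$. If $J$ of the $2n$ paths lie in $B$, this number is at most

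$$
\sum_{i\le m}\binom Ji\le\binom{J+m}{m}\le e^{m\psi(J/m)},\qquad\psi(x)=(1+x)\log(1+x)-x\log x .
$$

The function $\psi$ is increasing and concave, so

$$
\mathbf E\sup_S(\mathbb Q-2\mathbb Q_n)(S\cap B)\le\frac{9m}{4n}\,\psi\Big(\frac{2n\mathbb Q(B)}m\Big).
$$

Take $B=\{H>s\}$, use $\mathbb Q(B)\le s^{-p}\|H\|_{L^p(\mathbb Q)}^p$, and integrate over $s>0$. This gives the lemma with $c_p=\frac94\,2^{1/p}\int_0^\infty\psi(x^{-p})\,dx$, which is finite for $p>1$. $\square$

**Theorem 1.** *Let $2\le q<\infty$, and let $F\in L^q$ be a payoff.*

*(i) Suppose that the pilot measure has order $a$, that $\beta(a)>0$, and that $\liminf_N n/N^{\beta(a)}>0$. Then Algorithm 1 is efficient for $F$, and $S_N^2\to\sigma_*^2$ in probability.*

*(ii) If $\mathbb Q=\mathbb P$, then for all $n,N\ge1$,*

$$
\mathbf E|\hat V_N-V|\le6\sqrt{\frac{v^*}N}+3c_q\|F\|_q\Big(\frac{d+2}n\Big)^{1-1/q}.
$$

*(iii) If $\beta(\gamma)<0$, the conclusions of (i) hold for any pilot measure whenever $n\to\infty$.*

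*Proof.* (i) Put $p=(q+a)/(1+a)>1$ and $\kappa=1-1/p$. Direct calculation gives

$$
p+a(p-1)=q,\qquad 1-a\kappa=2\beta(a)\kappa>0.
$$

Fix $K\ge0$. For $s>0$, let

$$
H_s=\frac{|F|}{w}\,\mathbf 1\{|F|U>s\vee K\},\qquad\eta(K)=\mathbb E\big[|F|^q;\,|F|U>K\big].
$$

Where $H_s>0$ we have $w\ge c_w(s/|F|)^a$. Hence

$$
\int H_s^p\,d\mathbb Q=\mathbb E\big[|F|^pw^{1-p};\,|F|U>s\vee K\big]\le(c_ws^a)^{1-p}\eta(K). \tag{5}
$$

The set $S_{\lambda,s}=\{|W_\lambda|>s\vee K\}$ belongs to $\mathcal S$ and is contained in $\{|F|U>s\vee K\}$. Therefore

$$
\Psi(\lambda;K,\tau)=\int_0^\tau\!\int_{S_{\lambda,s}}H_s\,d\mathbb Q\,ds .
$$

The same expression with $\mathbb Q_n$ in place of $\mathbb Q$ is at most $\mathbb E_n[F^2/L_\lambda;|W_\lambda|>K]$. It follows that, simultaneously for all $\lambda\in C$,

$$
\Psi(\lambda;K,\tau)\le2\,\mathbb E_n\big[F^2/L_\lambda;\,|W_\lambda|>K\big]+\Delta, \tag{6}
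$$

where $\Delta\ge0$ is the integral over $s\in(0,\tau)$ of the supremum in Lemma 3 with $H=H_s$. By that lemma and (5),

$$
\mathbf E\Delta\le\frac{c_p\,\eta(K)^{1/p}}{1-a\kappa}\Big(\frac{m\,\tau^{2\beta(a)}}{c_w\,n}\Big)^{\kappa}. \tag{7}
$$

Take $\tau=\sqrt N$ and $\lambda=\lambda_n^*$. The last factor in (7) is bounded in $N$, and $\eta(K)\to0$ by dominated convergence. Lemma 2 handles the first term in (6). Thus (4) holds, and Lemma 1 applies.

(ii) Use (6) and (7) with $a=0$, $c_w=1$ and $K=0$. Put $b_1=\sqrt{v^*/N}$ and $b_2=c_q\|F\|_q(m/n)^{1-1/q}$. Since $\mathbf Ef_n(\lambda_n^*)\le\mathbf Ef_n(\lambda^*)=v^*$, we get

$$
\mathbf E\Psi(\lambda_n^*;0,\tau)\le2v^*+\tau b_2 .
$$

Now (3) with $\tau=\sqrt{Nv^*}$ and Jensen's inequality give

$$
\mathbf E|\hat V_N-V|\le\sqrt{2b_1^2+b_1b_2}+4b_1+2b_2\le6b_1+3b_2 .
$$

(iii) Here $q>2$ and $\gamma>q/(q-2)$. By (2) and Hölder's inequality, $\mathbb E[F^2U]<\infty$. Since $\Psi(\lambda;K,\tau)\le\mathbb E[F^2U;|F|U>K]$, Lemmas 1 and 2 apply. $\square$

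**Remark 1.** When $\sigma_*>0$, part (i) shows that the usual confidence interval is asymptotically valid. For $q>2$, the exponent $\beta(a)$ decreases with $a$. The pilot therefore benefits from tilts *opposite* to those used for pricing, because they reveal the paths that receive large weights. Lemaire and Pagès [2] used the opposite tilt to stabilize stochastic approximation.

### 3.2. Lower bounds for all pilot rules

A *pilot rule* is a sequence of measurable randomized algorithms indexed by $N$. The $N$th algorithm evaluates $F$ on at most $n(N)$ paths and returns $\hat\lambda_N\in C$. Each path may be chosen using a random seed and the payoff values already seen. The rule may know $\mathbb P$, $C$ and $q$. The price is then computed by step 3 of Algorithm 1 with the parameter $\hat\lambda_N$.

Call a payoff *localized* if it is bounded and vanishes when $\|X_T\|$ is large. Call a rule *consistent* if $\hat\lambda_N\to\lambda^*$ in probability for every localized payoff. By Lemma 2, SAA is consistent when $n\to\infty$.

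**Theorem 2.** *Let $2\le q\le\infty$ and $\beta(\gamma)>0$. Consider a pilot rule that satisfies one of the following conditions:*

*(a) it evaluates $F$ only on $n$ independent paths drawn from $\mathbb P$, and $n=o(N^{\beta(0)})$;*

*(b) $q>2$ and $n=o(N^{\beta(a)})$ for some $a>\gamma$, or $q=2$ and $n=o(N)$.*

*Then the rule is not efficient for some payoff in $L^q$. If the rule is consistent, there are a nonnegative payoff $F\in L^q$ and integers $N_1<N_2<\cdots$ such that*

$$
\sqrt{N_k}\,(\hat V_{N_k}-V)\to-\infty\quad\text{in probability}.
$$

*Proof.* For a localized payoff, $W_\lambda$ is bounded uniformly over $\lambda\in C$. So $f$ is continuous on $C$, and $\sqrt N(\hat V_N-V)$ has bounded fourth moments. Efficiency then forces $\mathbf Ef(\hat\lambda_N)\to v^*$, and hence $\hat\lambda_N\to\lambda^*$ in probability. A rule that is not consistent therefore fails to be efficient for some localized payoff, and we may assume consistency.

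When $q>2$, fix numbers $\gamma<a_0<a_1<a$ with $\beta(a)>0$. In case (b) we take the given $a$, decreased if necessary.

*Step 1: tail events.* For $\lambda_0\in C$ and $A>0$, put

$$
\xi=-\langle\lambda_0,X_T\rangle,\qquad E_r=\{r\le\xi<r+1,\ \|X_T\|\le Ar\}.
$$

If $q=2$, call a positive integer $r$ *admissible* when $\mathbb P(E_r)>0$. If $q>2$, call it admissible when $\mathbb P(E_r)\ge e^{-a_1r}$. We claim that there is a nonempty open set $O\subset C$ such that every $\lambda_0\in O$ has infinitely many admissible $r$ for some $A$.

For $q=2$, choose points $z_j$ in the support of $X_T$ with $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to z$. Take

$$
O=\{\lambda\in\operatorname{int}C:\langle\lambda,z\rangle<0\},\qquad A=2/|\langle\lambda_0,z\rangle|.
$$

For large $j$, the event $\{\|X_T-z_j\|<1\}$ has positive probability and is covered by sets $E_r$ whose indices tend to infinity with $j$. This proves the claim.

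For $q>2$, take $O=\{\lambda\in\operatorname{int}C:-a_0\lambda\notin\overline D\}$. If $O$ were empty, then $-a_0C\subseteq\overline D$. Since $0\in\operatorname{int}D$, this would give $\gamma\ge a_0$. So $O$ is nonempty, and $\mathbb Ee^{a_0\xi}=\infty$ for $\lambda_0\in O$. The variable $\|X_T\|$ has an exponential moment, so $\sum_re^{a_0r}\mathbb P(\|X_T\|>Ar)<\infty$ for large $A$. Thus $\sum_re^{a_0r}\mathbb P(E_r)=\infty$, and the claim follows because $a_1>a_0$.

*Step 2: one perturbation.* Let $F\ge0$ be localized, with $\lambda_0=\lambda^*(F)\in O$. Let $\epsilon\in(0,1)$ and $R>0$. We construct $N>R$ and a localized payoff $F'=F+h\mathbf 1_B$, with $h>0$ and $B\subseteq\{\|X_T\|>R\}$, such that

$$
\begin{gathered}
\|F'-F\|_q\le\epsilon,\qquad v^*(F')\le v^*(F)+\epsilon,\\
\mathbf P\big(\sqrt N(\hat V_N(F')-V(F'))>-1/\epsilon\big)\le\epsilon .
\end{gathered} \tag{8}
$$

Let $f$ be the objective of $F$. Choose $\delta\in(0,1/3)$ so that $f((1-3\delta)\lambda_0)\le v^*(F)+\epsilon/2$. If $q>2$, require also that $a_1\le a(1-2\delta)$. Put

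$$
\ell=\frac1\epsilon+2\sqrt{\frac{\max_Cf}{\epsilon}},\qquad c_0=e^{1+\max_C|\varphi|}.
$$

We use only admissible $r$ so large that $E_r\subseteq\{F=0,\ \|X_T\|>R\}$, that $\mathbb P$ has no atom in $E_r$, and that $c_0\ell^2e^{-\delta r}\le\epsilon/4$. Define

$$
u=e^{(1-2\delta)r},\qquad\pi=u/N,\qquad h=\ell\sqrt N/u .
$$

The set $B$ will be a subset of $E_r$ of probability $\pi$. For any such set,

$$
V(F')=V(F)+\ell/\sqrt N,\qquad\|F'-F\|_q=\ell\,(N^\alpha/u)^{1-1/q}. \tag{9}
$$

The perturbation adds at most $c_0h^2\pi e^{(1-3\delta)r}=c_0\ell^2e^{-\delta r}$ to the objective at $(1-3\delta)\lambda_0$. Hence $v^*(F')\le v^*(F)+\epsilon$.

We now let $N\to\infty$ in a way that keeps the norm in (9) at most $\epsilon$.

- If $q=2$, then $\alpha=0$. Fix $r$ with $\ell u^{-1/2}\le\epsilon$, and let $N\to\infty$. Then $\pi\asymp N^{-1}$ and $\mathbb P(E_r)/\pi\asymp N$.
- If $q>2$, define $\rho$ by $\ell\rho^{1-1/q}=\epsilon$, set $N=\lfloor(\rho u)^{1/\alpha}\rfloor$, and let $r\to\infty$. Then $\pi\asymp N^{-\beta(0)}$. Since $\mathbb P(E_r)\ge u^{-a}$, we also have $\mathbb P(E_r)/\pi\ge Nu^{-1-a}\asymp N^{\beta(a)}$.

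In either case, $E_r$ contains $J=\lfloor\mathbb P(E_r)/\pi\rfloor$ disjoint sets of probability $\pi$, and $J\to\infty$. Run the rule on $F$. Under (a), the pilot visits any one of these sets with probability at most $n\pi\to0$. Under (b), the $J$ visiting probabilities sum to at most $n$, so one of them is at most $n/J\to0$. Let $B$ be a set with the smallest visiting probability.

Run the rule on $F$ and on $F'$ with the same seed. If the pilot on $F$ avoids $B$, both runs return the same parameter, and we give them the same pricing paths. By consistency, the parameter returned for $F$ lies within $\delta/A$ of $\lambda_0$ with probability tending to one. For any such $\lambda$, we have $L_\lambda\le c_0e^{-(1-\delta)r}$ on $E_r$. The pricing run then visits $B$ with probability at most

$$
N\mathbb P_\lambda(B)\le c_0ue^{-(1-\delta)r}=c_0e^{-\delta r}\le\epsilon/4 .
$$

So, for large $N$, the two estimates coincide with probability at least $1-3\epsilon/4$. Chebyshev's inequality, applied conditionally on the pilot, gives

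$$
\mathbf P\big(\sqrt N(\hat V_N(F)-V(F))>\ell-1/\epsilon\big)\le\epsilon/4 .
$$

Together with (9), this proves (8).

*Step 3: iteration.* Fix $\theta\in O$. The objective of the payoff $L_\theta\mathbf 1\{\|X_T\|\le R\}$ is

$$
f_{(R)}(\lambda)=\mathbb E_\theta\big[L_\theta/L_\lambda;\ \|X_T\|\le R\big].
$$

It is at most $1$ at $\lambda=\theta$. For $\lambda\ne\theta$ it increases, as $R\to\infty$, to a limit greater than $1$, by Jensen's inequality. The compact sets $\{\lambda\in C:f_{(R)}(\lambda)\le1+1/R\}$ thus decrease to $\{\theta\}$. Choose $R_0\ge1$ so large that the corresponding set lies in $O$ and the corresponding payoff $F_0$ is nonzero. Then $v^*(F_0)\le1$, and every payoff $F\ge F_0$ with $v^*(F)\le1+1/R_0$ has $\lambda^*(F)\in O$.

We can therefore apply Step 2 repeatedly. For $k\ge1$, obtain $F_k$ and $N_k$ from $F_{k-1}$, using $\epsilon_k=2^{-k}/R_0$ and $R=R_k$. Here $R_1=R_0$. After stage $k$, choose $R_{k+1}\ge N_k$ so large that, with probability at least $1-\epsilon_k$, every pilot and pricing path in the run of size $N_k$ on $F_k$ has $\|X_T\|\le R_{k+1}$.

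The limit $F=\lim_kF_k$ belongs to $L^q$, equals $F_k$ on $\{\|X_T\|\le R_{k+1}\}$, and satisfies $V(F)\ge V(F_k)$. Coupling the runs on $F$ and $F_k$, we obtain from (8)

$$
\mathbf P\big(\sqrt{N_k}(\hat V_{N_k}(F)-V(F))>-1/\epsilon_k\big)\le2\epsilon_k .
$$

This proves the theorem. $\square$

**Remark 2.** (i) Theorems 1 and 2 give the table in Section 1; for its second row, let $a$ approach $\gamma$ from either side. For bounded payoffs and $\gamma<1$, applying Theorem 1 with large $q$ shows that the critical exponents are $1/2$ and $(1-\gamma)/2$.

(ii) For the payoff constructed above, crude Monte Carlo has error of order $N^{-1/2}$. Along $N_k$, the tuned estimator is worse by an unbounded factor.

(iii) For the VG and NIG processes, $D$ has finite endpoints $-G$ and $M$. If $C=[-c_1,c_2]$, then $\gamma=\min(G/c_2,M/c_1)$. As $C$ fills $D$, this tends to $\min(G/M,M/G)\le1$, so eventually $\beta(\gamma)>0$ for any fixed finite $q$. For example, if $q=4$ and $\gamma=1$, the original measure needs a pilot of order $N^{2/3}$, whereas the critical exponent over all designs is $1/3$.

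(iv) Theorem 2 concerns the pricing step of [3], a plain average under one Esscher measure. It makes no claim about other estimators, such as the defensive mixtures studied by Owen and Zhou [15].

### 3.3. An example in the CGMY model

The payoff in Theorem 2 is built to defeat a given rule. We now show that SAA can also need a polynomial pilot for a bond plus a digital option.

Let $X$ be a CGMY process (Carr et al. [16]) with any drift. Its Lévy density is proportional to $|x|^{-1-Y}e^{-G|x|}$ for $x<0$ and to $x^{-1-Y}e^{-Mx}$ for $x>0$. Assume $1<Y<2$ and $0<G<M$. Then $D=[-G,M]$, and we take $C$ with $G\in\operatorname{int}C$.

Put $\xi=-X_T$ and $\mu(I)=\mathbb E[e^{G\xi};\xi\in I]$. Under $\mathbb P_{-G}$, the variable $\xi$ is the sum of a spectrally positive $Y$-stable variable and an independent variable with exponentially decaying tails. Consequently, for some $c_\mu>0$,

$$
\mu((x,\infty))\sim c_\mu x^{-Y}\qquad(x\to\infty). \tag{10}
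$$

In particular, $\mathbb E[|\xi|^\theta e^{G\xi}]<\infty$ for $0\le\theta<Y$. Fix $k\ge\varphi'(G)$, and let

$$
F=b+\mathbf 1\{X_T>k\},
$$

where $b>0$ is so small that

$$
m_0:=\mathbb E\big[F^2(\varphi'(G)+\xi)e^{G\xi}\big]<0 .
$$

Such a $b$ exists because the expectation is continuous in $b$ and negative at $b=0$.

**Theorem 3.** *In this example, run Algorithm 1 with $\mathbb Q=\mathbb P$.*

*(i) The optimal parameter is $\lambda^*=G$. Almost surely, $f(\lambda_n^*)=\infty$ for all large $n$.*

*(ii) $(\lambda_n^*-G)\log n/\log\log n\to G(Y-1)$ in probability.*

*(iii) Suppose that $\log n/\log N\to\zeta\in(0,\infty)$. If $\zeta>(Y-1)/(2Y)$, the procedure is efficient. If $\zeta<(Y-1)/(2Y)$, then $\sqrt N|\hat V_N-V|\to\infty$ in probability.*

*Proof.* (i) Since $F\ge b$, we have $f(\lambda)=\infty$ for $\lambda>G$. Also $f(G)<\infty$, and convexity of the integrand gives

$$
f(\lambda)\ge f(G)+(\lambda-G)e^{\varphi(G)}m_0>f(G)\qquad\text{for }\lambda<G.
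$$

So $\lambda^*=G$. The derivative $f_n'(G+\delta)$ has the sign of

$$
\Gamma_n(\delta)=\mathbb E_n\big[F^2(\varphi'(G+\delta)+\xi)e^{(G+\delta)\xi}\big].
$$

Almost surely $\Gamma_n(0)\to m_0<0$, so $\lambda_n^*>G$ for all large $n$.

(ii) The function $(\log x)/x$ decreases on $[e,\infty)$. Hence, for $r\ge e$ and $0\le\delta\le\theta(\log r)/r$,

$$
e^{\delta\min(x,r)}\le\max(x,e)^\theta\qquad\text{for all real }x. \tag{11}
$$

Put $r=(\log n)/G$ and $\delta=\theta(\log r)/r$. By convexity of $f_n$, it suffices to show that, with probability tending to one, $\Gamma_n(\delta)$ is negative when $0<\theta<Y-1$ and positive when $\theta>Y-1$.

Let $0<\theta<Y-1$. Since $n\mathbb P(\xi>r)\le\mu((r,\infty))\to0$, all pilot paths have $\xi\le r$ with probability tending to one. On $\{\xi\le r\}$, the difference between the integrands of $\Gamma_n(\delta)$ and $\Gamma_n(0)$ tends to zero pointwise. By (11), it is dominated by a constant times the integrable variable $(1+|\xi|)^{1+\theta}e^{G\xi}$. Dominated convergence and Markov's inequality give $\Gamma_n(\delta)\to m_0$ in probability.

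Let $\theta>Y-1$. Choose $\rho\in(0,1)$ with $\rho^2\theta>Y-1$, and put $I=(\rho^2r,\rho r]$. By (10), the average $\mathbb E_n[e^{G\xi};\xi\in I]$ has mean $\mu(I)\asymp r^{-Y}$. Its variance is at most $n^{\rho-1}\mu(I)=o(\mu(I)^2)$. With probability tending to one, the paths with $\xi\in I$ therefore contribute to $\Gamma_n(\delta)$ at least a positive constant times $r^{1+\rho^2\theta-Y}$, which tends to infinity. The integrand is bounded below uniformly in $n$, so $\Gamma_n(\delta)\to\infty$ in probability.

(iii) Put $R=(\log N)/(2G)$, so that $e^{GR}=\sqrt N$. By (ii),

$$
\lambda_n^*=G+(\theta_0+o_p(1))\frac{\log R}R,\qquad\theta_0=\frac{Y-1}{2\zeta}.
$$

The two cases in the statement are $\theta_0<Y$ and $\theta_0>Y$. Note that $W_\lambda/e^{\lambda\xi}$ is bounded above and below by positive constants, uniformly in $\lambda\in C$.

Suppose that $\theta_0<\theta<Y$. For $0\le\delta\le\theta(\log R)/R$, (11) gives

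$$
\min(e^{(G+\delta)\xi},\sqrt N)\le e^{G\xi}\max(\xi,e)^\theta .
$$

With probability tending to one, $\Psi(\lambda_n^*;K,\sqrt N)$ is therefore at most a constant times $\mathbb E[e^{G\xi}\max(\xi,e)^\theta;FU>K]$. This tends to zero as $K\to\infty$, and Lemma 1 gives efficiency.

Suppose that $Y<\theta<\theta_0$, and choose $\rho\in(0,1)$ with $\rho^2\theta>Y$. With probability tending to one, $\lambda=\lambda_n^*$ satisfies $\lambda\ge G+\theta(\log R)/R$, and $W_\lambda\le\sqrt N$ on $\{\xi\le\rho R\}$. For such $\lambda$, (10) gives

$$
\mathbb E_\lambda\min(W_\lambda^2,N)\ge\mathbb E\big[FW_\lambda;\ \rho^2R<\xi\le\rho R\big]\ge cR^{\rho^2\theta-Y}\to\infty, \tag{12}
$$

where $c>0$ is a constant.

We use Esseen's concentration inequality [17]: for independent and identically distributed $W^1,W^2,\dots$ and $s>0$,

$$
\sup_x\mathbf P\Big(x\le\sum_{j=1}^NW^j\le x+s\Big)\le\frac{c's}{\sqrt{N\,\mathbf E\min((W^1-W^2)^2,s^2)}},
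$$

where $c'$ is an absolute constant. Apply it to the pricing samples, conditionally on the pilot, with $s=\sqrt N$. These samples are positive with mean $V$, so $W^2\le2V$ with probability at least $1/2$. Hence

$$
\mathbf E\min((W^1-W^2)^2,N)\ge\tfrac12\mathbb E_\lambda\min\big(((W_\lambda-2V)^+)^2,N\big)\ge\tfrac14\mathbb E_\lambda\min(W_\lambda^2,N)-2V^2 .
$$

By (12), every fixed bounded interval contains $\sqrt N(\hat V_N-V)$ with probability tending to zero. $\square$

**Remark 3.** Without the integrability conditions of [3], the rate $n^{-1/2}$ for the parameter can thus fall to $\log\log n/\log n$, even for a bounded monotone payoff. Part (i) also shows that Theorem 1 cannot be obtained by proving convergence of the variance at the fitted parameter.

## 4. Conclusion

For the central limit theorem of the price, the integrability conditions used in SAA for the Esscher parameter can be replaced by a single moment of the payoff, of order $q\in[2,\infty)$, provided that the pilot has order $N^{q/(2q-2)}$. When $\beta(\gamma)>0$, this order is necessary for every rule that selects the parameter from paths of the original process. In the same case, the infimum of the exponents over all adaptive designs is $\beta(\gamma)$, and SAA under mixtures of opposite Esscher tilts approaches it. When $\beta(\gamma)<0$, any growing pilot suffices. The required pilot size under the original measure in the borderline case $\beta(\gamma)=0$ is not determined here.
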